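# Spatially Adaptive Splines for Severely Ill-Posed Problems: Minimax Resolution and Logarithmic Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function supported in $[0,1]$, whose $m$th derivative is bounded by a known constant $L$, is blurred by a Gaussian or band-limited positive definite kernel and observed at $n$ equispaced points with Gaussian noise. Suppose that this derivative is at most $L/n$ outside an unknown union of arbitrarily many intervals, of logarithmic capacity at most $\delta$. For $n^{-\gamma}\le\delta\le1/4$, where $\gamma>0$ is a small constant, the minimax uniform error is shown to be of order $\{\delta\log(\delta^{-1}\log n)/\log n\}^m$. A spline with a data-driven local roughness penalty attains this rate, and the minimax $L^2$ rate, without knowing $\delta$. For fixed $\delta$, the exact asymptotic minimax constant is expressed through equilibrium measures, and linear estimators are shown to gain nothing in the uniform norm from the flat parts of the signal.

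*AMS subject classifications:* 62G08; 62C20; 45Q05; 31A15; 65D07.

*Key words and phrases:* deconvolution; local roughness penalties; spatially adaptive estimators; super-resolution; logarithmic capacity; equilibrium measure; exact minimax constants.

## 1. INTRODUCTION

In optics, astronomy and spectroscopy, a signal $f$ is often seen only after it has been blurred by an instrument. The data are then

$$Y_i=Kf(t_i)+\varepsilon_i,\quad i=1,\dots,n,\qquad Kf(t)=\int_0^1\kappa(t-s)f(s)\,ds,\tag{1}$$

where the kernel $\kappa$ is known. When $K$ is finitely smoothing, nonlinear estimators can exploit the spatial heterogeneity of $f$ and converge faster than linear ones (Donoho, 1995; Abramovich and Silverman, 1998).

The accepted picture is different for severely ill-posed problems such as Gaussian deconvolution. Rates are logarithmic (Fan, 1991), and linear estimators attain them on the usual smoothness classes (Pensky and Vidakovic, 1999; Fan and Koo, 2002). Sharp asymptotics are known for classes described in the Fourier domain (Butucea and Tsybakov, 2008). Meister (2007) showed that compact support improves the squared error to $(\log\log n/\log n)^{2m}$ for densities with $m$ derivatives. These results do not suggest that spatial adaptation is of any use.

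Yet Cardot (2002), building on O'Sullivan (1986) and Ruppert and Carroll (2000), introduced splines with local roughness penalties for inverse problems and tested them on a Gaussian kernel. For a signal made of a few narrow bumps, local penalties divided the median squared error by about three. His theory concerns the error in $Kf$ and does not account for this gain. Moreover, the penalties had to be tuned with the true function, because generalized cross validation undersmoothed. The later analyses of Wang *et al.* (2013) and Kim and Huo (2014) concern direct observations. Two questions thus remain for severely ill-posed problems: how much can spatial adaptation gain in the recovery of $f$, and how can the local penalty be chosen from the data?

We answer both for a class of kernels that includes the Gaussian and the usual band-limited ones. We assume Gaussian noise, an equispaced design, a signal vanishing smoothly at $0$ and $1$, and a known bound $|f^{(m)}|\le L$. Call $E$ a *rough set* for $f$ if $|f^{(m)}|\le L/n$ outside $E$. The results are as follows.

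* If $E$ is unknown and has logarithmic capacity at most $\delta\ge n^{-\gamma}$, the minimax resolution is of order $\delta\log(\delta^{-1}\log n)/\log n$. There is no condition on the number of components of $E$ or on their separation. One locally penalized spline attains this for all such $\delta$. Capacity cannot be replaced by length.
* For fixed $\delta$, we identify the exact minimax constant in the uniform norm. Linear estimators do no better than without the capacity constraint. To match our spline with $n$ observations, they need at least $n^{1/(8e\delta)-o(1)}$.
* For a fixed known $E$, the exact minimax risk at an interior point is determined by the equilibrium density of $E$. When $f^{(m)}$ is nonzero exactly on $E$, the spline comes within a factor four of this risk without knowing $E$.

That a small known support improves resolution goes back at least to Bertero and Pike (1982). For unknown supports, the super-resolution theory of Donoho (1992), Candès and Fernandez-Granda (2014) and Demanet and Nguyen (2015) deals with spikes, whose number or spacing is restricted. The last authors use the capacity of an arc of observed frequencies. We know of no earlier minimax theory indexed by the capacity of an unknown rough set.

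Our tools come from the exponential transform in Markov's moment problem (Akhiezer and Krein, 1962), the extremal functions of Favard (1936), the polynomial inverse images of Totik (2001), and the modulus of continuity method of Donoho and Liu (1991). Equilibrium densities also govern the polynomial approximation of $|x-a|^p$ (Nikolskii, 1947; Totik, 2006). The step that handles an unknown set is a lower bound for the Green function of a union of two sets (Lemma 5.2). For related inequalities on a single set, see Shamis and Sodin (2011).

Section 2 defines the estimator. Section 3 states the asymptotic results, and Section 4 works out three examples. The proofs are in Section 5.

## 2. SPATIALLY ADAPTIVE SPLINE ESTIMATES

Fix an integer $m\ge1$ and $L>0$. Let $W$ be the space of real functions on $\mathbb R$ that vanish outside $[0,1]$, have an absolutely continuous derivative of order $m-1$, and have a bounded derivative of order $m$. Statements about $m$th derivatives hold almost everywhere. Let $\mathcal E$ be the family of nonempty finite unions of nondegenerate closed subintervals of $[0,1]$.

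For $E\in\mathcal E$, put $w_E=L$ on $E$ and $w_E=L/n$ elsewhere, and define

$$\mathcal F_n(E)=\{h\in W:|h^{(m)}|\le w_E\},\qquad S(h)=\frac1n\sum_{i=1}^n\big(Y_i-Kh(t_i)\big)^2.$$

The set $\mathcal F_n(E)$ is convex and compact for the uniform norm. Let $\hat f_E$ be a measurably chosen minimizer of $S$ over it. This estimator uses the continuous form of the local penalty in Cardot (2002, Remark 2.2).

**PROPOSITION 2.1.** *Suppose that $\kappa$ is entire. There is a bounded function $\rho\ge0$, depending on $E$ and on the data, such that $\hat f_E$ minimizes*

$$S(h)+\int_0^1\rho^2(s)\,h^{(m)}(s)^2\,ds\tag{2}$$

*over $W$. Unless $\rho\equiv0$, $\hat f_E$ is a spline of degree $m$ with finitely many knots.*

Choosing the local penalty thus reduces to choosing $E$. For this we recall some potential theory (Ransford, 1995; Saff and Totik, 1997). The *capacity* of a finite union $E$ of nondegenerate compact intervals is defined by

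$$\log\operatorname{cap}E=\max_\mu\iint\log|s-t|\,d\mu(s)\,d\mu(t),\tag{3}$$

the maximum being over probability measures on $E$. The maximizer $\mu_E$ is the *equilibrium measure*. Its density $\psi_E$ is continuous and positive in the interior of $E$, with inverse square root singularities at the endpoints. The *Green function*

$$G_E(z)=\int\log|z-s|\,d\mu_E(s)-\log\operatorname{cap}E\tag{4}$$

is continuous and nonnegative on $\mathbb C$, zero on $E$ and harmonic elsewhere. It decreases when $E$ increases.

Capacity is monotone, scales like length, is continuous along increasing unions and decreasing compact intersections, and ignores finite sets. The length of $E$ satisfies $|E|\le4\operatorname{cap}E$, with equality for an interval. On subsets of an interval of length 2, the set function $1/\log(2/\operatorname{cap}E)$ is subadditive.

Call a set $E\in\mathcal E$ with rational endpoints *admissible* if

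$$S(\hat f_E)\le S(\hat f_{[0,1]})+\tau_n,\qquad\tau_n=L^2(\log n)^2/n.\tag{5}$$

Let $\hat E$ be the first admissible set, in a fixed enumeration, whose capacity is within $1/n$ of the infimum over all admissible sets. Our estimator is

$$\hat f=\hat f_{\hat E}.\tag{6}$$

*Remark 2.1.* As in Davies and Kovac (2001), the rule selects the simplest model that fits the data, simplicity being measured here by capacity. It uses $\kappa$, $m$ and $L$, but not the noise variance. Each $\hat f_E$ solves a convex problem. The search over $E$ is not convex, and we do not claim an efficient algorithm for it.

## 3. ASYMPTOTIC RESULTS

We write $\|\cdot\|$ for the norm of $L^2[0,1]$ and $\|\cdot\|_\infty$ for the uniform norm on $[0,1]$. The assumptions are the following.

(H.1) $f\in W$ and $|f^{(m)}|\le L$, where $m$ and $L$ are known.

(H.2) $t_i=i/n$, and the $\varepsilon_i$ are independent $N(0,\sigma^2)$ with $\sigma>0$.

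(H.3) $\kappa(t)=\int e^{i\omega t}\varphi(\omega)\,d\omega$, where $\varphi$ is even, nonnegative and integrable. There are $b\in(0,1]$ and $c_0,C_0>0$ such that, for every integer $k\ge1$,

$$\varphi(\omega)\ge c_0^k\ \text{ for }|\omega|\le c_0k^{1-b},\qquad\int\omega^{2k}\varphi(\omega)\,d\omega\le(C_0k^{1-b})^{2k}.$$

Assumption (H.3) implies that $\kappa$ is entire. It holds with $b=1/2$ for Gaussian kernels. It holds with $b=1$ when $\varphi$ has compact support and is bounded away from zero near the origin, as for $\sin(at)/t$ and its square.

Define

$$\mathcal F_n[\delta]=\bigcup_{E\in\mathcal E,\ \operatorname{cap}E\le\delta}\mathcal F_n(E),\qquad N_n(\delta)=\frac{\log n}{\log(\delta^{-1}\log n)}.$$

The class $\mathcal F_n[1/4]$ contains every function satisfying (H.1). Below, $\inf_{\tilde f}$ is taken over all estimators, including those that know the class and $\sigma$.

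**THEOREM 3.1.** *Under* (H.1)–(H.3) *there are positive constants $\gamma,c,C,n_0$, depending only on $\kappa,m,L,\sigma$, such that for all $n\ge n_0$ and $n^{-\gamma}\le\delta\le1/4$, with $r=\delta/N_n(\delta)$,*

$$c\,r^{2m}\le\inf_{\tilde f}\sup_{f\in\mathcal F_n[\delta]}\mathbb E\|\tilde f-f\|_\infty^2\le\sup_{f\in\mathcal F_n[\delta]}\mathbb E\|\hat f-f\|_\infty^2\le C\,r^{2m},$$

$$c\,\delta r^{2m}\le\inf_{\tilde f}\sup_{f\in\mathcal F_n[\delta]}\mathbb E\|\tilde f-f\|^2\le\sup_{f\in\mathcal F_n[\delta]}\mathbb E\|\hat f-f\|^2\le C\,\delta r^{2m}.$$

*Remark 3.1.* For $\delta=1/4$ this is the rate found by Meister (2007) in density deconvolution. A bump of width $\delta$ in the class can have height of order $\delta^m$. The error relative to this height is of order $N_n(\delta)^{-m}$. It tends to zero whenever $\delta=n^{-o(1)}$, even if the bump is far narrower than the usual resolution $\log\log n/\log n$.

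When rates are logarithmic, a constant factor in the risk is worth a power of the sample size, so exact constants matter. Put

$$k_n=\frac{\log n}{4b\log\log n},\qquad A_m=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(m+1)}}{(2j+1)^{m+1}},\qquad\vartheta_n=A_mL\,k_n^{-m}.$$

Here $A_m$ is Favard's constant. Define also

$$\Lambda(\delta)=\sup\frac1{\pi\psi_{E_1\cup E_2}(x)},$$

where the supremum is over $E_1,E_2\in\mathcal E$ of capacity at most $\delta$ and points $x$ interior to both.

**THEOREM 3.2.** *Assume* (H.1)–(H.3), *fix $\delta\in(0,1/4]$ and let $n\to\infty$.*

(i) *We have $\min(4\delta,1/2)\le\Lambda(\delta)\le\min(2e\delta,1/2)$, and*

$$\inf_{\tilde f}\sup_{f\in\mathcal F_n[\delta]}\mathbb E\|\tilde f-f\|_\infty^2\sim\vartheta_n^2\,\Lambda(\delta)^{2m}.$$

*The maximal risk of $\hat f$ is at most $4+o(1)$ times this quantity.*

(ii) *Every sequence of estimators $\tilde f$ that are affine in $(Y_1,\dots,Y_n)$ satisfies*

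$$\sup_{f\in\mathcal F_n[\delta]}\mathbb E\|\tilde f-f\|_\infty^2\ge(1-o(1))\,\vartheta_n^2\,2^{-2m}.$$

*Remark 3.2.* The bound in (ii) is the minimax risk over the whole ball $\mathcal F_n[1/4]$. Since $k_{n^a}\sim ak_n$, an affine estimator based on $n^a$ observations is asymptotically worse than $\hat f$ based on $n$ observations whenever $a<1/(8e\delta)$.

*Remark 3.3.* The two bounds on $\Lambda(\delta)$ differ by a factor of at most $e/2$. We conjecture that $\Lambda(\delta)=4\delta$ for $\delta<1/8$, but have not proved it.

The last theorem describes the resolution at each point.

**THEOREM 3.3.** *Assume* (H.1)–(H.3), *and fix $E\in\mathcal E$ and an interior point $x$ of $E$.*

(i) *As $n\to\infty$,*

$$\inf_{\tilde f}\sup_{f\in\mathcal F_n(E)}\mathbb E\big(\tilde f(x)-f(x)\big)^2\sim\vartheta_n^2\,\big(\pi\psi_E(x)\big)^{-2m}.$$

(ii) *Let $\mathcal G$ be a fixed set of functions satisfying* (H.1), *compact for the uniform norm. Suppose that every $f\in\mathcal G$ has $f^{(m)}=0$ almost everywhere outside $E$ and $f^{(m)}\ne0$ almost everywhere on $E$. Then*

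$$\sup_{f\in\mathcal G}\mathbb E\big(\hat f(x)-f(x)\big)^2\le(4+o(1))\,\vartheta_n^2\,\big(\pi\psi_E(x)\big)^{-2m}.$$

## 4. SOME EXAMPLES

In view of Theorem 3.3, call $1/(\pi k_n\psi_E(x))$ the resolution length at $x$.

*One interval.* If $E=[a,a+\ell]$, then $1/(\pi\psi_E(x))=\sqrt{(x-a)(a+\ell-x)}$. The largest resolution length is $\ell/(2k_n)$. On the other hand $\Lambda(\ell/4)\ge\ell$ for $\ell\le1/2$. Knowing only the capacity therefore at least doubles this length.

*Two intervals.* If $E$ is a translate of $[-a_2,-a_1]\cup[a_1,a_2]$, then in centred coordinates

$$\pi\psi_E(x)=\frac{|x|}{\sqrt{(a_2^2-x^2)(x^2-a_1^2)}}.$$

The minimum is $1/(a_2-a_1)$. A second rough interval of the same length thus doubles the largest resolution length on the first, whatever the distance between them. The capacity $\frac12(a_2^2-a_1^2)^{1/2}$ may be much larger than $a_2-a_1$, so a particular set can be easier than the worst case in Theorem 3.1.

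*Small length is not enough.* Let $T_M$ be the Chebyshev polynomial of degree $M$. For $0<a<1/2$, put

$$E=\{s:|T_M(2s-1)|\le a\}\cup[\tfrac12-a,\tfrac12+a].$$

Then $|E|\le\arcsin a+2a$. The first set has Green function $M^{-1}G_{[-1,1]}(T_M(2z-1)/a)$, which is at most $M^{-1}\log(2/a)$ on $[0,1]$. By the maximum principle, $G_E\le G_{[0,1]}+M^{-1}\log(2/a)$. Formula (17) below then gives

$$2\le\pi\psi_E(1/2)\le2+\frac{2\log(2/a)}{\pi aM}.$$

The value for $[0,1]$ is 2. Taking $M$ large shows that a known rough set of arbitrarily small length may bring an arbitrarily small gain.

## 5. PROOFS

Dividing the data by $L$, we take $L=1$. Functions in $\mathcal F_n([0,1])$ are then bounded by 1. Throughout, $n$ is large. The constants $c,C$ may depend on $\kappa,m,\sigma$ and on objects explicitly held fixed. The technical lemmas are collected in Section 5.6.

For $u\in L^1[0,1]$, let $u^*(\omega)=\int e^{-i\omega s}u(s)\,ds$ and

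$$Q(u)^2=\langle Ku,u\rangle=\int\varphi\,|u^*|^2.$$

Since $u^*$ is entire, $Q$ is a norm, and it comes from a scalar product. We have $Ku(t)=\int e^{i\omega t}\varphi u^*\,d\omega$. The Cauchy–Schwarz inequality, (H.3) and $k!\ge(k/e)^k$ give, for $k\ge1$,

$$Q(u)\le C\|u\|_1,\qquad\|Ku\|_\infty\le CQ(u),\qquad\frac{\|(Ku)^{(k)}\|_\infty}{k!}\le\Big(\frac C{k^b}\Big)^kQ(u).\tag{7}$$

Let $\mathcal P_k$ denote the polynomials of degree less than $k$. If $u$ is orthogonal to $\mathcal P_k$ and supported in an interval of length $\ell$, Taylor's formula gives $|u^*(\omega)|\le\|u\|_1(\ell|\omega|)^k/k!$. In that case

$$Q(u)\le(C\ell/k^b)^k\|u\|_1.\tag{8}$$

### 5.1. The Noise Term

Write $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical norm and scalar product. Let $D=\lceil\log n\rceil$, and let $\Pi$ be the empirical projection onto $\mathcal P_D$. By chi-square tail bounds, the event

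$$\Omega_n=\{2\|\Pi\varepsilon\|_n^2+2\|\varepsilon\|_n/n\le\tau_n\}$$

has probability at least $1-1/n$.

Let $h\in\mathcal F_n([0,1])$. By (7), $K(h-f)$ is uniformly within $1/n$ of its Taylor polynomial in $\mathcal P_D$. Hence

$$|\langle\varepsilon,K(h-f)\rangle_n|\le\|\Pi\varepsilon\|_n\|K(h-f)\|_n+\|\varepsilon\|_n/n.$$

On $\Omega_n$ it follows that, for all such $h$,

$$S(h)-S(f)\ge\tfrac12\|K(h-f)\|_n^2-\tau_n.$$

Define

$$\mathcal C=\{h\in\mathcal F_n([0,1]):S(h)\le S(\hat f_{[0,1]})+\tau_n\}.$$

This set always contains $\hat f$. On $\Omega_n$ it contains $f$, and each of its elements satisfies $\|K(h-f)\|_n^2\le4\tau_n$. For $h,h'\in\mathcal C$ and $u=(h-h')/2$, the function $(Ku)^2$ has a bounded derivative, so $\|Ku\|^2\le4\tau_n+C/n$. Therefore, on $\Omega_n$,

$$Q\big((h-h')/2\big)^2\le3\sqrt{\tau_n}\qquad\text{for all }h,h'\in\mathcal C.\tag{9}$$

The estimators used in the upper bounds are bounded by 1. The complement of $\Omega_n$ thus contributes at most $4/n$ to their risks, which will always be negligible.

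### 5.2. A Stability Inequality

Let $H(r)=4\operatorname{artanh}r$ if $m$ is odd, and $H(r)=4\arctan r$ if $m$ is even. Termwise integration gives, for $\lambda>0$,

$$\frac1{\pi(m-1)!}\int_0^\infty y^{m-1}H(e^{-\lambda y})\,dy=A_m\lambda^{-m}.\tag{10}$$

**PROPOSITION 5.1.** *Let $R=\lfloor k_n\rfloor^b$. There is a sequence $\eta_n=n^{-1/4+o(1)}$ such that the following holds for all large $n$, uniformly in $F\in\mathcal E$. Put*

$$\nu=\frac{\log(1/\eta_n)}{\log(6R/\operatorname{cap}F)}.$$

*If $u\in\mathcal F_n(F)$ and $Q(u)^2\le3\sqrt{\tau_n}$, then for all $x\in[0,1]$,*

$$|u(x)|\le\frac1{\pi(m-1)!}\int_0^{4R}y^{m-1}H\big(e^{-\nu G_F(x+iy)}\big)\,dy+n^{-1/5},\tag{11}$$

*and*

$$\|u\|^2\le C\Big(|F|+\frac1n\Big)\int_0^{4R}y^{2m-1}\sup_{x\in[0,1]}e^{-\nu G_F(x+iy)}\,dy+n^{-1/5}.\tag{12}$$

*Proof.* With $k=\lfloor k_n\rfloor$, we have $R^{-k}=n^{-1/4+o(1)}$ and $C^k=n^{o(1)}$. Lemma 5.3 gives $|\int s^ju|\le\eta_n'R^j$ for all $j\ge0$, where $\eta_n'=n^{-1/4+o(1)}$ does not depend on $u$. The Cauchy transform $U(z)=\int u(s)(z-s)^{-1}ds$ therefore satisfies $|U(z)|\le2\eta_n'/|z|$ for $|z|\ge2R$. By Cauchy's estimates,

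$$|U^{(l)}(z)|\le C\eta_n'|z|^{-l-1},\qquad|z|\ge4R,\quad l\le2m.\tag{13}$$

Let $g=u^{(m)}$. Integration by parts shows that $U^{(m)}$ is the Cauchy transform of $g$. Write $U^{(m)}=\Phi+\Phi_0$, where $\Phi$ is the transform of $g1_F$. Then $|\Phi_0(x+iy)|\le Cn^{-1}\log(2+1/y)$ for $y>0$, and $|\Phi_0|\le1/n$ on $|z|=5R$. On this circle, $|\Phi|\le\eta_n:=C\eta_n'+1/n$.

Since $|g|\le1$, we have $|\operatorname{Im}\Phi|<\pi$ off $F$. Thus $B=\tanh(\Phi/4)$ is analytic off $F$ with $|B|<1$, and $|B|\le\eta_n$ on the circle. By (4), $G_F\le\log(6R/\operatorname{cap}F)$ on the circle. The subharmonic function $\log|B|+\nu G_F$ therefore has nonpositive upper limits at the boundary of $\{|z|<5R\}\setminus F$. The maximum principle yields

$$|B(z)|\le e^{-\nu G_F(z)},\qquad|z|\le5R,\quad z\notin F.\tag{14}$$

Also, $\Phi=2\log\{(1+B)/(1-B)\}$ implies

$$|\operatorname{Re}\Phi|\le4\operatorname{artanh}|B|,\qquad|\operatorname{Im}\Phi|\le4\arctan|B|.\tag{15}$$

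For $\operatorname{Im}z>0$, repeated integration by parts gives

$$U(z)=\frac{(-i)^m}{(m-1)!}\int_0^\infty y^{m-1}U^{(m)}(z+iy)\,dy.$$

Let $z$ descend vertically to $x$. Then $\operatorname{Im}U(z)\to-\pi u(x)$, and dominated convergence applies on the right because $U^{(m)}$ grows at most logarithmically near the real axis. The imaginary part involves $\operatorname{Re}U^{(m)}$ for odd $m$ and $\operatorname{Im}U^{(m)}$ for even $m$. For $y\le4R$, we bound the contribution of $\Phi$ by (14) and (15), while $\Phi_0$ contributes $O(R^m/n)$. By (13), the range $y>4R$ contributes $O(\eta_n')$. This proves (11).

For (12), Plancherel's identity gives

$$J(y):=-\frac1\pi\int g(x)\operatorname{Im}U^{(m)}(x+iy)\,dx=\frac1{2\pi}\int\omega^{2m}|u^*(\omega)|^2e^{-y|\omega|}\,d\omega.$$

Hence $(2m-1)!\,\|u\|^2=\int_0^\infty y^{2m-1}J(y)\,dy$. For $y\le4R$, use $\|g\|_1\le|F|+1/n$, the inequality $|\operatorname{Im}\Phi|\le4|B|$, (14), and the bound on $\Phi_0$. For $y>4R$, integrate by parts $m$ times in $x$ and use (13), which gives $J(y)\le C\eta_n'y^{-2m-1}$. ∎

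**COROLLARY 5.1.** *Fix $\lambda,y_0,c_1>0$. Uniformly over $F,u,x$ as in Proposition 5.1 with $\operatorname{cap}F\ge c_1$ and $G_F(x+iy_0)\ge\lambda y_0$,*

$$|u(x)|\le(1+o(1))\,\vartheta_n\lambda^{-m}.$$

*Proof.* Here $\nu\sim k_n$ uniformly. By Lemma 5.1(a), $G_F(x+iy)\ge\lambda\min(y,y_0)$. In (11), the range $y\le y_0$ is bounded by (10), with $\nu\lambda$ in place of $\lambda$. The remaining range contributes $O(R^me^{-\nu\lambda y_0})=o(k_n^{-m})$. ∎

### 5.3. Upper Bounds

We work on $\Omega_n$.

**5.3.1. Theorem 3.1.** Let $f\in\mathcal F_n(E)$ with $\operatorname{cap}E\le\delta$. By continuity of capacity, $E$ can be enlarged to a set $E'\in\mathcal E$ with rational endpoints and $\delta\le\operatorname{cap}E'\le\delta+1/n$. Since $f\in\mathcal C\cap\mathcal F_n(E')$, the set $E'$ is admissible. Hence

$$\operatorname{cap}\hat E\le\delta+2/n.\tag{16}$$

By (9), Proposition 5.1 applies to $F=E'\cup\hat E$ and $u=(\hat f-f)/2$.

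Since $\operatorname{cap}F\ge\delta$, we have $\nu\ge cN_n(\delta)$. For $\delta\ge n^{-\gamma}$ and large $n$, we also have $N_n(\delta)\ge1/(2\gamma)$. Choose $\gamma$ so small that $\nu\ge4m+2$ and $(2m+1)\gamma<1/5$. Then $n^{-1/5}\le\delta r^{2m}$ for large $n$.

Both $E'$ and $\hat E$ have capacity at most $d=2\delta$, so $|F|\le16\delta$. By Lemma 5.2, $G_F(x+iy)$ is at least $y/(2ed)$ for $y\le ed$, and at least $\frac12\log(y/d)$ for $y\ge ed$. For $1\le l\le2m$,

$$\int_{ed}^\infty y^{l-1}(d/y)^{\nu/2}\,dy\le Cd^le^{-\nu/2}\le C(d/\nu)^l.$$

Moreover $H(t)\le Ct$ for $0\le t\le e^{-1}$. Thus (10)–(12) give $\|u\|_\infty\le Cr^m$ and $\|u\|^2\le C\delta r^{2m}$. ∎

**5.3.2. Theorem 3.2(i).** Lemmas 5.1(a) and 5.2 give $\Lambda(\delta)\le2e\delta$. The inequality $G_F\ge G_{[0,1]}$ gives $\pi\psi_F\ge2$, so $\Lambda(\delta)\le1/2$. Two slightly overlapping intervals of length $\min(4\delta,1/2)$, with $x$ at the centre of their union, give the lower bound on $\Lambda(\delta)$.

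Fix $\alpha\in(0,1)$. Let $E_1,E_2\in\mathcal E$ have capacity at most $\delta+2/n$, and let $F=E_1\cup E_2$. Enlarging $E_1$, we may assume $\operatorname{cap}F\ge\delta$. For $x\in[0,1]$, let $I=[x-t,x+t]$. By subadditivity, there is $t\le\alpha/2$, depending only on $\alpha$ and $\delta$, such that $\operatorname{cap}(E_j\cup I)\le(1+\alpha)\delta$ for $j=1,2$ and large $n$.

A contraction of ratio $1/(1+\alpha)$ and a translation map these two sets into $[0,1]$, with capacities at most $\delta$. Hence $\pi\psi_{F\cup I}(x)\ge1/\{(1+\alpha)\Lambda(\delta)\}$. With $y_0=\alpha t$, Lemma 5.1(a) gives

$$G_F(x+iy_0)\ge G_{F\cup I}(x+iy_0)\ge\frac{y_0}{(1+\alpha)(1+\alpha^2)\Lambda(\delta)}.$$

Since $\alpha$ is arbitrary, (9) and Corollary 5.1 show that, uniformly over $h,h'\in\mathcal C\cap\mathcal F_n[\delta+2/n]$,

$$\tfrac12\|h-h'\|_\infty\le(1+o(1))\,\vartheta_n\Lambda(\delta)^m.$$

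By (16), we may take $h=\hat f$ and $h'=f$, which proves the claim about $\hat f$.

For the sharp constant, estimate $f(x)$ by the average of the supremum and infimum of $h(x)$ over $h\in\mathcal C\cap\mathcal F_n[\delta]$, and by zero if this set is empty. The set contains $f$, so the error is at most half its diameter. ∎

**5.3.3. Theorem 3.3.** For (i), use the same midpoint construction on $\mathcal C\cap\mathcal F_n(E)$. Corollary 5.1 applies with $F=E$ and $\lambda=G_E(x+iy_0)/y_0$, which tends to $\pi\psi_E(x)$ as $y_0\to0$.

For (ii), take any sequence $f_n\in\mathcal G$ and any noise vectors in $\Omega_n$. Denote the resulting values of $\hat E$ and $\hat f$ by $E_n$ and $h_n$, and put $F_n=E\cup E_n$. We first show that $\operatorname{cap}F_n\to\operatorname{cap}E$.

By Section 5.3.1, $\|h_n-f_n\|_\infty\to0$ and $\operatorname{cap}E_n\le\operatorname{cap}E+2/n$. Every subsequence has a further subsequence along which $f_n\to f\in\mathcal G$ uniformly, $\mu_{E_n}$ converges weakly, and $\operatorname{cap}E_n$ converges. Along it, $h_n^{(m)}\to f^{(m)}$ weakly in $L^2$. The limiting capacity is positive, since otherwise $|E_n|\to0$ and $f^{(m)}=0$.

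The map $s\mapsto\log|\cdot-s|$ is continuous from $[0,1]$ to $L^3[0,1]$. Thus $G_{E_n}$ converges in $L^3[0,1]$ to some $G\ge0$. As $G_{E_n}=0$ on $E_n$ and $|h_n^{(m)}|\le1/n$ elsewhere,

$$\int G\,|f^{(m)}|=\lim\int G_{E_n}h_n^{(m)}\operatorname{sign}f^{(m)}=0.$$

Hence $G=0$ almost everywhere on $E$. Since $\psi_E\in L^{3/2}$, we obtain $\int G_{E_n}\,d\mu_E\to0$.

Let $D_n\ge0$ be the bounded harmonic function off $E$ with boundary values $G_{E_n}$. Its value at infinity is $\int G_{E_n}\,d\mu_E$. The function $G_{E_n}-D_n-G_{F_n}$ is bounded and harmonic off $F_n$, and nonpositive on $F_n$. It is therefore nonpositive at infinity, which means that

$$\log\operatorname{cap}F_n\le\log\operatorname{cap}E_n+\int G_{E_n}\,d\mu_E\le\log\operatorname{cap}E+o(1).$$

This proves that $\operatorname{cap}F_n\to\operatorname{cap}E$.

By Lemma 5.1(b), $G_{F_n}(x+iy_0)\to G_E(x+iy_0)$ for each $y_0>0$. Corollary 5.1 thus applies to $F_n$ and $(h_n-f_n)/2$ with any $\lambda<\pi\psi_E(x)$. Since the sequences were arbitrary, the bound is uniform over $\mathcal G$ and $\Omega_n$. ∎

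### 5.4. Lower Bounds

We use the standard two-point bound. The total variation distance between the laws of the data under $f_1$ and $f_2$ is at most $\sqrt n\,\|K(f_1-f_2)\|_\infty/\sigma$. If this tends to zero, then for every estimator and any seminorm $|\cdot|$, the larger of the two squared risks is at least $(1-o(1))|f_1-f_2|^2/4$.

**5.4.1. Theorem 3.1.** Take $v_k$ from Lemma 5.4, with $E=[0,1]$ and $x=1/2$. Let $k=\lceil C_1N_n(\delta)\rceil$ with $C_1$ large, and put $u(s)=(4\delta)^mv_k(s/(4\delta))$. Then $\pm u\in\mathcal F_n[\delta]$, $\|u\|_\infty\ge cr^m$ and $\|u\|^2\ge c\delta r^{2m}$. By (7) and (8), $\|Ku\|_\infty\le C(C\delta/k^b)^k$.

For large $n$ we have

$$\log\{k^b/(C\delta)\}\ge c'\log(\delta^{-1}\log n),$$

with $c'>0$ independent of $C_1\ge1$. If $\delta\le1/\log n$, this follows from the factor $1/\delta$. Otherwise it follows from $k\ge\sqrt{\log n}$. Hence $\|Ku\|_\infty\le Cn^{-c'C_1}\le1/n$ for $C_1$ large enough, and the two-point bound applies to $\pm u$. ∎

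**5.4.2. Theorem 3.3(i).** Apply the two-point bound to the functions $\pm u_n$ of Lemma 5.5, and let $\alpha\to0$. ∎

**5.4.3. Theorem 3.2(i).** Fix $E_1,E_2,x$ as in the definition of $\Lambda(\delta)$. Shorten every component of $E_1$ and $E_2$ slightly at both ends, and let $F$ be the union of the shortened sets. By Lemma 5.1(b), $\psi_F(x)$ can be made arbitrarily close to $\psi_{E_1\cup E_2}(x)$.

There are smooth functions $0\le\chi_j\le1$, supported in $E_j$, whose sum is 1 on $F$ and which both equal $1/2$ on an open interval $I\ni x$. Take $u_n$ from Lemma 5.5 for $F,x,I,\alpha$, and put

$$f_1=2(1-\alpha)\chi_1u_n,\qquad f_2=-2(1-\alpha)\chi_2u_n.$$

By Leibniz's rule, $|f_j^{(m)}|\le1-\alpha+o(1)$. Hence $f_j\in\mathcal F_n(E_j)$ for large $n$. Since $(f_1-f_2)/2=(1-\alpha)u_n$, the two-point bound at $x$ gives the result, after letting $\alpha\to0$ and taking the supremum over $E_1,E_2,x$. ∎

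**5.4.4. Theorem 3.2(ii).** The risk at $x=1/2$ of an affine estimator is a convex function of $f$. Its supremum over $\mathcal F_n[\delta]$ therefore equals its supremum over the convex hull.

Fix a smooth nonnegative partition of unity $\chi_0,\dots,\chi_M$ on $[0,1]$, with each support in an interval of length $4\delta$ and with $\chi_0=1$ on an open interval $I\ni1/2$. Take $u_n$ from Lemma 5.5 for $[0,1],1/2,I,\alpha$. For large $n$,

$$\chi_0u_n\in(1+\alpha)\mathcal F_n[\delta],\qquad\chi_ju_n\in2\alpha\,\mathcal F_n[\delta]\quad(j\ge1).$$

Thus $\pm u_n/\{1+(2M+1)\alpha\}$ belong to the convex hull. Apply the two-point bound, use $\pi\psi_{[0,1]}(1/2)=2$, and let $\alpha\to0$. ∎

### 5.5. The Local Penalty

We prove Proposition 2.1. The map $h\mapsto g=h^{(m)}$ identifies $W$ with the bounded functions on $[0,1]$ orthogonal to $\mathcal P_m$. We have $Kh(t_i)=\int a_ig$, where

$$a_i(s)=\int_s^1\kappa(t_i-t)\frac{(t-s)^{m-1}}{(m-1)!}\,dt$$

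is entire. The gradient of $S$ at $\hat g=\hat f_E^{(m)}$ is $a=-\frac2n\sum_i\{Y_i-K\hat f_E(t_i)\}a_i$.

By convexity, $\hat g$ minimizes $\int ag$ subject to $|g|\le w_E$ and $g\perp\mathcal P_m$. By $L^1$–$L^\infty$ duality, the minimum equals $-\int|a+P|w_E$ for some $P\in\mathcal P_m$. Hence $\hat g=-w_E\operatorname{sign}(a+P)$ wherever $a+P\ne0$.

Put $\rho^2=|a+P|/(2w_E)$. Then $a+2\rho^2\hat g=-P$, which is the first order condition for the convex criterion (2). If $\rho\not\equiv0$, the entire function $a+P$ has finitely many zeros in $[0,1]$, so $\hat g$ is a step function. ∎

### 5.6. Technical Lemmas

**LEMMA 5.1.** (a) *For $y>0$, $G_E(x+iy)$ is nondecreasing in $y$ and $G_E(x+iy)/y$ is nonincreasing. If $[x-t,x+t]\subset E$, then*

$$\frac{G_E(x+iy)}y\le\pi\psi_E(x)\le\Big(1+\frac{y^2}{t^2}\Big)\frac{G_E(x+iy)}y.$$

(b) *If $E_j\subset F_j$ belong to $\mathcal E$ and $\operatorname{cap}F_j/\operatorname{cap}E_j\to1$, then $G_{E_j}-G_{F_j}\to0$ off $[0,1]$. If moreover $F_j=F$ and all $E_j$ contain a fixed neighbourhood of $x$, then $\psi_{E_j}(x)\to\psi_F(x)$.*

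*Proof.* Formula (4) shows that $G_E(x+iy)$ increases with $y$, and that its derivative tends to $\pi\psi_E(x)$ as $y\to0$ at interior points. The rest of (a) follows from $G_E=0$ on $E$ and the Poisson formula

$$\frac{G_E(x+iy)}y=\frac1\pi\int_{\mathbb R}\frac{G_E(s)}{(s-x)^2+y^2}\,ds.\tag{17}$$

In (b), the difference is nonnegative and harmonic on the Riemann sphere minus $[0,1]$. Its value at infinity is $\log(\operatorname{cap}F_j/\operatorname{cap}E_j)$. Harnack's inequality gives the first assertion, and (a) then gives the second. ∎

**LEMMA 5.2.** *Let $F=E_1\cup E_2$, where $E_1,E_2\in\mathcal E$ have capacity at most $d$. For all real $x$,*

$$G_F(x+iy)\ge\tfrac12\log(y/d)\quad(y\ge d),\qquad G_F(x+iy)\ge\frac y{2ed}\quad(0<y\le ed).$$

*Proof.* Let $z=x+iy$. We may assume that $p=\mu_F(E_1)\ge1/2$. Let $\mu_1$ be the restriction of $\mu_F$ to $E_1$, divided by $p$, and put

$$M=\int\log|a-z|\,d\mu_1(a)\ge\log y.$$

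Since $G_F=0$ on $E_1$,

$$G_F(z)=\iint\log\frac{|s-z|}{|s-a|}\,d\mu_F(s)\,d\mu_1(a).$$

By (3) applied to $\mu_1$, the part with $s\in E_1$ is at least $p(M-\log d)$.

For real $s$ and $a$, twice the area of the triangle with vertices $s,a,z$ is $y|s-a|$, and this is at most $|s-z|\,|a-z|$. The part with $s\notin E_1$ is therefore at least $-(1-p)(M-\log y)$. Adding the two parts,

$$G_F(z)\ge p\log(y/d)+(2p-1)(M-\log y)\ge\tfrac12\log(y/d)$$

for $y\ge d$. The second bound follows from the first at $y=ed$ and Lemma 5.1(a). ∎

For a polynomial $P$, let $[P]$ be the sum of the moduli of its coefficients. Expansion in the Legendre polynomials of a fixed interval $J$ gives

$$[P]\le C_J^k\|P\|_{L^2(J)},\qquad P\in\mathcal P_k.\tag{18}$$

**LEMMA 5.3.** *For $u\in L^1[0,1]$, integers $k\ge1$ and $j\ge0$, and $R=k^b$,*

$$\Big|\int s^ju(s)\,ds\Big|\le C^kR^j\big\{Q(u)+R^{-k}\|u\|_1\big\}.$$

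*Proof.* This is trivial for $j\ge k$. Let $\omega_0=c_0k/R$, and let $P\in\mathcal P_k$ be the Taylor polynomial at zero of $t\mapsto u^*(\omega_0t)$. On $[-1,1]$ the remainder is at most $\|u\|_1(ec_0/R)^k$. By (H.3), the $L^2[-1,1]$ norm of $u^*(\omega_0\,\cdot)$ is at most $C^kQ(u)$. Hence (18) gives $[P]\le C^k\{Q(u)+R^{-k}\|u\|_1\}$. For $j<k$, the $j$th coefficient of $P$ has modulus $\omega_0^j|\int s^ju|/j!$, and $j!/\omega_0^j\le(R/c_0)^j$. ∎

**LEMMA 5.4.** *Fix $E\in\mathcal E$, an interior point $x$, an open interval $I\ni x$ and $\alpha\in(0,1/2)$. For all large $k$ there is $v_k\in W$, supported in $E$ and orthogonal to $\mathcal P_k$, such that*

* *$|v_k^{(m)}|\le1$ everywhere, and $|v_k^{(m)}|\le\alpha$ outside $I$;*
* *$\|v_k^{(j)}\|_\infty=O(k^{j-m})$ for $j<m$, and $\|v_k\|\ge ck^{-m}$;*
* *$|v_k(x)|\ge(1-\alpha)A_m\{\pi k\psi_E(x)\}^{-m}$.*

*Proof.* We use the following result of Totik (2001, Theorem 2.1). By moving the endpoints of a finite union of intervals arbitrarily little, one obtains a set $E_0=T^{-1}([-1,1])$, where $T$ is a real polynomial of some degree $d$ and $E_0$ consists of $d$ intervals with disjoint interiors, each mapped bijectively onto $[-1,1]$. For such a set,

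$$\psi_{E_0}=\frac{|T'|}{\pi d\sqrt{1-T^2}}.$$

Apply this after shortening the components of $E$, and translate slightly if necessary. We obtain $E_0\subset E$ with $|T(x)|<1$. By Lemma 5.1(b), $\psi_{E_0}(x)$ is as close as we wish to $\psi_E(x)$.

Consider the Euler spline

$$e_m(\theta)=\frac4\pi\sum_{j\ge0}(-1)^{j(m+1)}\frac{\cos(2j+1)\theta}{(2j+1)^{m+1}}.$$

It satisfies $|e_m^{(m)}|=1$ almost everywhere, and $|e_m|=A_m$ on $\pi\mathbb Z$. For an integer $l\ge1$, put

$$V_l(y)=(1-y^2)^{m+1/2}e_m(l\arccos y).$$

The substitution $y=\cos\theta$ shows that $V_l$ is orthogonal on $[-1,1]$ to polynomials of degree less than $l-2m-2$. For $1\le j\le m$, differentiation gives

$$V_l^{(j)}(y)=(-l)^j(1-y^2)^{m+(1-j)/2}e_m^{(j)}(l\arccos y)+O\big(l^{j-1}\sqrt{1-y^2}\big).\tag{19}$$

For a fixed polynomial $q$, define $v=l^{-m}q\,|T'|\,V_l(T)$ on $E_0$, and $v=0$ elsewhere. By (19), its derivatives of order $j<m$ vanish at the ends of the $d$ intervals and are $O(l^{j-m})$. Thus $v\in W$. With $Z=(|T'|\sqrt{1-T^2})^{m+1}$, we have

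$$|v^{(m)}|\le|q|Z+O(1/l)\ \text{ on }E_0,\qquad|v(x)|=|q(x)|Z(x)\frac{|e_m(l\arccos T(x))|}{\{\pi dl\,\psi_{E_0}(x)\}^m}.$$

The function $Z$ is continuous on $E_0$, and $Z(x)>0$. By Weierstrass's theorem we can choose $q$ such that $\max_{E_0}|q|Z<1$, $|q|Z\le\alpha/2$ outside $I$, and $|q(x)|Z(x)$ is as close to 1 as we wish. Averaging the periodic function $e_m^2$ near $x$ gives $\|v\|\ge cl^{-m}$ for large $l$.

For any polynomial $P$,

$$\int vP=l^{-m}\int_{-1}^1V_l(y)\sum_{s:\,T(s)=y}(qP)(s)\,dy.$$

The sum is symmetric in the roots of $T-y$, so it is a polynomial in $y$. Its degree is at most $\deg(qP)/d$, since the roots are $O(|y|^{1/d})$ at infinity. Hence $v\perp\mathcal P_k$ as soon as $l\ge(k+\deg q)/d+2m+2$.

Finally, the integers $l$ for which $l\arccos T(x)$ lies within a prescribed distance of $\pi\mathbb Z$ have bounded gaps. We can therefore choose such an $l$ with $l=k/d+O(1)$ and $v\perp\mathcal P_k$. This gives all the assertions. ∎

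**LEMMA 5.5.** *Fix $E,x,I,\alpha$ as in Lemma 5.4. For large $n$ there is $u_n\in W$, supported in $E$, such that*

* *$|u_n^{(m)}|\le1$ everywhere, $|u_n^{(m)}|\le\alpha$ outside $I$, and $\|u_n^{(j)}\|_\infty\to0$ for $j<m$;*
* *$|u_n(x)|\ge(1-\alpha)\,\vartheta_n\{\pi\psi_E(x)\}^{-m}$;*
* *$\sqrt n\,\|Ku_n\|_\infty\to0$.*

*Proof.* Let $\beta>0$ be small, and put $k=\lceil(1+\beta)k_n\rceil$, $k'=\lceil(1+2\beta)k_n\rceil$ and $R=k'^{\,b}$. Let $v=v_{k'}$ be given by Lemma 5.4, with $\beta$ in place of $\alpha$. By (8),

$$Q(v)\le(C/R)^{k'}=n^{-(1+2\beta)/4+o(1)}.$$

This is not yet small enough, so we correct $v$. Fix $[a_1,a_2]\subset E$, and let $\chi(s)=\{(s-a_1)(a_2-s)\}^m$ on this interval and $\chi=0$ elsewhere. Let $p=\chi P$ be the orthogonal projection of $v$ onto $\chi\mathcal P_k$ for the scalar product defining $Q$. Then $p\in W$, and both $Q(p)$ and $Q(v-p)$ are at most $Q(v)$.

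Lemma 5.3, used with the index $k'$, gives for $j<k$

$$\Big|\int s^jp\Big|\le C^{k'}R^{k-k'}(1+\|p\|_1)\le n^{-\beta/4+o(1)}(1+[P]).$$

By (18) on the middle third of $[a_1,a_2]$,

$$[P]^2\le C^k\int\chi P^2\le C^k[P]\max_{j<k}\Big|\int s^jp\Big|.$$

Since $C^k=n^{o(1)}$, these two inequalities imply $[P]\le n^{-\beta/4+o(1)}$. All derivatives of $p$ up to order $m$ are therefore $O(n^{-\beta/5})$.

By the definition of $p$, the function $K(v-p)$ is orthogonal to $\chi\mathcal P_k$ in $L^2$. It thus has at least $k$ distinct zeros in $(a_1,a_2)$. The remainder formula for interpolation at these zeros, together with (7), gives

$$\|K(v-p)\|_\infty\le(C/k^b)^kQ(v)\le n^{-(2+3\beta)/4+o(1)}=o(n^{-1/2}).$$

For $\beta$ small enough, $u_n=(1-\beta)(v-p)$ has all the required properties. ∎

## REFERENCES

F. Abramovich and B. W. Silverman, Wavelet decomposition approaches to statistical inverse problems, *Biometrika* **85** (1998), 115–129.

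N. I. Akhiezer and M. G. Krein, "Some Questions in the Theory of Moments," Amer. Math. Soc., Providence, 1962.

M. Bertero and E. R. Pike, Resolution in diffraction-limited imaging, a singular value analysis I, *Optica Acta* **29** (1982), 727–746.

C. Butucea and A. B. Tsybakov, Sharp optimality in density deconvolution with dominating bias I, *Theory Probab. Appl.* **52** (2008), 24–39.

E. J. Candès and C. Fernandez-Granda, Towards a mathematical theory of super-resolution, *Comm. Pure Appl. Math.* **67** (2014), 906–956.

H. Cardot, Spatially adaptive splines for statistical linear inverse problems, *J. Multivariate Anal.* **81** (2002), 100–119.

P. L. Davies and A. Kovac, Local extremes, runs, strings and multiresolution, *Ann. Statist.* **29** (2001), 1–65.

L. Demanet and N. Nguyen, The recoverability limit for superresolution via sparsity, arXiv:1502.01385, 2015.

D. L. Donoho, Superresolution via sparsity constraints, *SIAM J. Math. Anal.* **23** (1992), 1309–1331.

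D. L. Donoho, Nonlinear solution of linear inverse problems by wavelet-vaguelette decomposition, *Appl. Comput. Harmon. Anal.* **2** (1995), 101–126.

D. L. Donoho and R. C. Liu, Geometrizing rates of convergence II, *Ann. Statist.* **19** (1991), 633–667.

J. Fan, On the optimal rates of convergence for nonparametric deconvolution problems, *Ann. Statist.* **19** (1991), 1257–1272.

J. Fan and J.-Y. Koo, Wavelet deconvolution, *IEEE Trans. Inform. Theory* **48** (2002), 734–747.

J. Favard, Application de la formule sommatoire d'Euler à la démonstration de quelques propriétés extrémales des intégrales des fonctions périodiques ou presque-périodiques, *Mat. Tidsskr. B* (1936), 81–94.

H. Kim and X. Huo, Asymptotic optimality of a multivariate version of the generalized cross validation in adaptive smoothing splines, *Electron. J. Statist.* **8** (2014), 159–183.

A. Meister, Deconvolving compactly supported densities, *Math. Methods Statist.* **16** (2007), 63–76.

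S. M. Nikolskii, On the best approximation in the mean of the function $|a-x|^s$ by polynomials, *Izv. Akad. Nauk SSSR Ser. Mat.* **11** (1947), 139–180.

F. O'Sullivan, A statistical perspective on ill-posed inverse problems, *Statist. Sci.* **1** (1986), 502–527.

M. Pensky and B. Vidakovic, Adaptive wavelet estimator for nonparametric density deconvolution, *Ann. Statist.* **27** (1999), 2033–2053.

T. Ransford, "Potential Theory in the Complex Plane," Cambridge Univ. Press, Cambridge, 1995.

D. Ruppert and R. J. Carroll, Spatially-adaptive penalties for spline fitting, *Austral. New Zealand J. Statist.* **42** (2000), 205–223.

E. B. Saff and V. Totik, "Logarithmic Potentials with External Fields," Springer, Berlin, 1997.

M. Shamis and S. Sodin, On the measure of the absolutely continuous spectrum for Jacobi matrices, *J. Approx. Theory* **163** (2011), 491–504.

V. Totik, Polynomial inverse images and polynomial inequalities, *Acta Math.* **187** (2001), 139–160.

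V. Totik, Metric properties of harmonic measures, *Mem. Amer. Math. Soc.* **184** (2006), no. 867.

X. Wang, P. Du, and J. Shen, Smoothing splines with varying smoothing parameter, *Biometrika* **100** (2013), 955–970.
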